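\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W_{BC}}
\newcommand{\DA}{\mathbf D(A)}
\newcommand{\re}{\operatorname{Re}}

\title{\bf A short proof of observability for first order\\
port-Hamiltonian systems with full boundary observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider well-posed linear first order port-Hamiltonian systems on a
bounded interval, with a continuously differentiable energy density and
full boundary observation. Under stability assumptions, Jacob and Zwart
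obtained exact observability in the absence of internal dissipation, and
the Hautus test in its presence. We derive both theorems from one energy
inequality, which is proved by two applications of Gronwall's lemma.
Applied to a solution, the inequality gives exact observability in
finite time. Applied to an exponential function, it gives the Hautus
test. The argument needs neither stability nor a condition on the
internal dissipation, so it also proves the exact observability that
Jacob and Zwart conjectured for these systems.
\end{abstract}

\section{Introduction}

The subject of this note is the observability of the port-Hamiltonian
system
\begin{equation}\label{phs}
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)
 &=\Big(P_1\frac{\partial}{\partial\zeta}+G_0\Big)
   \big(\cH(\zeta)x(\zeta,t)\big), \qquad x(\zeta,0)=x_0(\zeta),\\
0&=W_B\begin{bmatrix}(\cH x)(1,t)\\(\cH x)(0,t)\end{bmatrix},
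\qquad
y(t)=W_C\begin{bmatrix}(\cH x)(1,t)\\(\cH x)(0,t)\end{bmatrix},
\end{aligned}
\end{equation}
with $\zeta\in[0,1]$ and $t\ge0$, which we abbreviate as $\dot x=Ax$,
$y=Cx$. The matrix $P_1$ is Hermitian and invertible, $\cH$ is positive
definite and continuously differentiable, and $A$ generates a
$C_0$-semigroup. The observation is assumed to be \emph{full}: the
boundary condition and the output together determine the values of $x$
at both end points. Section~\ref{sec:main} gives the details.

For skew-adjoint $G_0$, Jacob and Kaiser \cite{JK} proved exact
controllability by a feedback argument, and exact observability follows
by duality. Jacob and Zwart \cite{JZ} gave a direct argument for strongly
stable systems with skew-adjoint $G_0$. For general $G_0$ they
established, under stability assumptions, the Hautus test and hence
approximate observability. They conjectured that exact observability
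holds for every $G_0$.

We show that both theorems of \cite{JZ}, and the conjecture, follow from
the inequality
\begin{equation}\label{key}
\|z(0)\|^2\le K\int_0^\tau
\Big(|Cz(t)|^2+\|z(t)\|\,\|\dot z(t)-Az(t)\|\Big)\,dt ,
\end{equation}
in which $z$ satisfies the boundary condition but need not solve the
differential equation. Taking for $z$ a solution gives exact
observability, and taking $z(t)=e^{st}x$ gives the Hautus test. The
inequality is proved by the classical sideways energy method, see
\cite{VZLM} and \cite[Lemma~9.1.2]{JZbook}. The simplification comes from
carrying the residual $\dot z-Az$ through that method in the product form
shown in \eqref{key}. This form produces exactly the powers of $|\re s|$
that the Hautus test requires, on the whole left half plane at once.

\section{Background on exact observability}\label{sec:back}

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space
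$X$, give $\DA$ the graph norm, and let $C:\DA\to\mathbb C^n$ be linear
and bounded. We write $\|\cdot\|$ for the norm of $X$ and $|\cdot|$ for
the Euclidean norm.

\begin{definition}
The system $\dot x=Ax$, $y=Cx$ is \emph{exactly observable in finite
time} if, for some $\tau,\delta>0$,
\begin{equation}\label{obs}
\int_0^\tau|CT(t)x_0|^2\,dt\ge\delta\|x_0\|^2,\qquad x_0\in\DA .
\end{equation}
It is \emph{approximately observable} if
$\int_0^\infty|CT(t)x_0|^2\,dt>0$ for all nonzero $x_0\in\DA$. It
satisfies the \emph{Hautus test} if, for some $m>0$,
\begin{equation}\tag{HT}\label{HT}
\|(sI-A)x\|^2+|\re s|\,|Cx|^2\ge m\,|\re s|^2\|x\|^2,
\qquad \re s<0,\quad x\in\DA .
\end{equation}
\end{definition}

Clearly \eqref{obs} implies approximate observability. The test
\eqref{HT} is due to Russell and Weiss \cite{RW}. They consider
exponentially stable semigroups and \emph{admissible} $C$, meaning that
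$x_0\mapsto CT(\cdot)x_0$ extends to a bounded map from $X$ to
$L^2(0,\tau;\mathbb C^n)$. In that setting they show that \eqref{obs}
implies \eqref{HT}, and that \eqref{HT} implies approximate
observability. In general \eqref{HT} does not imply \eqref{obs}, see
\cite{JZcounter}, where infinite-dimensional outputs are allowed. None of
these results is used below.

\section{Problem statement and main results}\label{sec:main}

Let $P_1,G_0\in\mathbb C^{n\times n}$ with $P_1$ Hermitian and
invertible, and let $W_B,W_C\in\mathbb C^{n\times2n}$. Let
$\cH\in C^1([0,1];\mathbb C^{n\times n})$ be Hermitian and positive
definite at every point. The state space is $X=L^2(0,1;\mathbb C^n)$ with
the energy norm $\|x\|^2=\int_0^1x^*\cH x\,d\zeta$, which is equivalent
to the usual one. We put
\begin{gather*}
Ax=P_1(\cH x)'+G_0\cH x,\qquad
Cx=W_C\begin{bmatrix}(\cH x)(1)\\(\cH x)(0)\end{bmatrix},\qquad
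\cW=\begin{bmatrix}W_B\\W_C\end{bmatrix},\\
\DA=\left\{x\in X \;\middle|\; \cH x\in H^1(0,1;\mathbb C^n),\
W_B\begin{bmatrix}(\cH x)(1)\\(\cH x)(0)\end{bmatrix}=0\right\},
\end{gather*}
and assume throughout that $A$ generates a $C_0$-semigroup
$(T(t))_{t\ge0}$ on $X$.

This includes the setting of \cite{JZ}. There $\cH$ is positive,
$\cH$ and $\cH^{-1}$ are essentially bounded, and
$P_1\cH=S^{-1}\Delta S$ with $\Delta$ diagonal and $S$, $S^{-1}$,
$\Delta$ of class $C^1$. Thus $\cH=P_1^{-1}S^{-1}\Delta S$ is of class
$C^1$ and uniformly positive definite. In that setting, and for
invertible $\cW$, the two theorems of \cite[Section~III]{JZ} read as
follows.
\begin{enumerate}
\item[(a)] If $(T(t))_{t\ge0}$ is strongly stable and $G_0+G_0^*=0$, then
\eqref{phs} is exactly observable in finite time.
\item[(b)] If $(T(t))_{t\ge0}$ is exponentially stable and
$A-\frac12(G_0+G_0^*)\cH$ generates a strongly stable semigroup, then
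\eqref{phs} satisfies \eqref{HT} and is approximately observable.
\end{enumerate}
We prove the same conclusions for every $G_0$ and without the stability
hypotheses.

\begin{theorem}\label{thm1}
If $\cW$ is invertible, then the system \eqref{phs} is exactly observable
in finite time.
\end{theorem}

\begin{theorem}\label{thm2}
If $\cW$ is invertible, then the system \eqref{phs} satisfies the Hautus
test \eqref{HT} and is approximately observable.
\end{theorem}

The only earlier proof of (b) that we know is the one in \cite{JZ}. It
applies (a) to the system without internal dissipation, takes a coercive
solution of the operator Lyapunov equation, and obtains \eqref{HT} far to
the left by a perturbation argument. On the remaining strip it
diagonalizes $P_1\cH$, removes the oscillation to bound the fundamental
matrix, and argues by contradiction. The proof below has none of these
steps.

Its ingredients have a history. The sideways energy estimate goes back to
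work on the wave equation, see Rauch and Taylor \cite{RT} and Cox and
Zuazua \cite{CZ}. It was brought to port-Hamiltonian systems by Villegas,
Zwart, Le Gorrec and Maschke \cite{VZLM}, and the function $F$ in
Section~\ref{sec:proof1} is theirs. The closest recent work is that of
Roschkowski and Gernandt \cite[Proposition~2 and Remark~2]{RG}, where this
estimate gives observability of the \emph{final} state for contraction
semigroups with dissipative $G_0$. Reaching the initial state by going
first sideways and then backwards in time is the scheme of Li \cite{Li}
for $C^1$ solutions of quasilinear hyperbolic systems; see \cite{HO} for a
survey of the related control theory.

Comparing $e^{st}x$ with $T(t)x$ is the standard way to pass from exact
observability to a resolvent estimate, see \cite{RW} and
\cite[Section~5]{Miller}. One could therefore also prove (b) in three
stages: obtain \eqref{obs} by energy estimates, obtain admissibility of
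$C$ from the well-posedness theorem of \cite{ZLMV}, and invoke the
theorem of Russell and Weiss. With \eqref{key} the last two stages
disappear, at the price of one additional term in the first.

\section{Proof of Theorem \ref{thm1}}\label{sec:proof1}

The energy density obeys one balance law in time and one in space.
Subscripts $t$ and $\zeta$ denote partial derivatives.

\begin{lemma}\label{lem}
There is a constant $k\ge1$, depending only on $P_1$, $G_0$ and $\cH$,
with the following property. For $\tau>0$ and
$z\in C^1([0,1]\times[0,\tau];\mathbb C^n)$ put $w=\cH z$,
$f=z_t-P_1w_\zeta-G_0w$ and
\[
h=z^*\cH z,\qquad p=z^*P_1^{-1}z,\qquad q=w^*P_1w .
\]
Then $|p|\le kh$, $|q|\le kh$, and
\begin{equation}\label{bal}
|h_t-q_\zeta|\le k\,(h+|z||f|),\qquad
|h_\zeta-p_t|\le k\,(h+|z||f|).
\end{equation}
\end{lemma}

\begin{proof}
Since $\cH$ and $P_1$ are Hermitian, the product rule gives
\begin{alignat*}{2}
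h_t&=2\re(w^*z_t), &\qquad q_\zeta&=2\re(w^*P_1w_\zeta),\\
p_t&=2\re(z^*P_1^{-1}z_t), &\qquad h_\zeta&=2\re(z^*w_\zeta)-z^*\cH'z .
\end{alignat*}
As $z_t-P_1w_\zeta=G_0w+f$, it follows that
\[
h_t-q_\zeta=2\re\big(w^*(G_0w+f)\big),\qquad
p_t-h_\zeta=2\re\big(z^*P_1^{-1}(G_0w+f)\big)+z^*\cH'z .
\]
All four bounds follow, because $\cH$, $\cH^{-1}$ and $\cH'$ are bounded
on $[0,1]$.
\end{proof}

\begin{proposition}\label{prop}
If $\cW$ is invertible, then there are $\tau,K>0$ such that \eqref{key}
holds for all $z\in C^1([0,\tau];X)\cap C([0,\tau];\DA)$.
\end{proposition}

\begin{proof}
Let $\tau=2k+1$ and $\Omega=(0,1)\times(0,\tau)$. We first take any
$z\in C^1(\overline\Omega;\mathbb C^n)$, with no boundary condition. In
the notation of Lemma~\ref{lem}, define
\begin{gather*}
E(t)=\int_0^1h(\zeta,t)\,d\zeta,\qquad
F(\zeta)=\int_{k\zeta}^{\tau-k\zeta}h(\zeta,t)\,dt,\\
r(t)=h(0,t)+h(1,t)+\int_0^1|z||f|\,d\zeta,\qquad
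R=\int_0^\tau r(t)\,dt .
\end{gather*}
Integrating the first inequality of \eqref{bal} over $\zeta$ and using
$|q|\le kh$ at the end points, we get $E'\ge-kE-kr$. By Gronwall's lemma,
\begin{equation}\label{time}
E(0)\le e^{k\tau}\big(E(t)+kR\big),\qquad 0\le t\le\tau .
\end{equation}
Leibniz' rule and the second inequality of \eqref{bal} give
\[
F'(\zeta)\le-(kh-p)(\zeta,\tau-k\zeta)-(kh+p)(\zeta,k\zeta)
+kF(\zeta)+k\int_0^\tau|z||f|\,dt .
\]
The first two terms on the right can be dropped, since $|p|\le kh$. By
Gronwall's lemma again,
\begin{equation}\label{space}
F(\zeta)\le e^k\Big(F(0)+k\iint_\Omega|z||f|\Big)\le ke^kR,
\qquad 0\le\zeta\le1 .
\end{equation}
Each interval $[k\zeta,\tau-k\zeta]$ contains $[k,k+1]$, so
$\int_k^{k+1}E\,dt\le\int_0^1F\,d\zeta$. Integrating \eqref{time} over
$[k,k+1]$ and using \eqref{space}, we arrive at
\begin{equation}\label{free}
E(0)\le ke^{k\tau}(e^k+1)\,R .
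\end{equation}
By the trace theorem, both sides of \eqref{free} depend continuously on
$z\in H^1(\Omega;\mathbb C^n)$. By density, \eqref{free} holds on all of
this space.

Now let $z$ be as in the statement. The identity
$(\cH x)'=P_1^{-1}(Ax-G_0\cH x)$ shows that $\DA$ embeds continuously in
$H^1(0,1;\mathbb C^n)$. Hence $z$ is continuous on $\overline\Omega$ and
lies in $H^1(\Omega;\mathbb C^n)$, and \eqref{free} applies with
$f=\dot z-Az$ and $E(0)=\|z(0)\|^2$. Since $z(t)\in\DA$,
\[
\begin{bmatrix}w(1,t)\\w(0,t)\end{bmatrix}
=\cW^{-1}\begin{bmatrix}0\\Cz(t)\end{bmatrix}.
\]
Together with the Cauchy--Schwarz inequality, this bounds $r(t)$ by a
fixed multiple of $|Cz(t)|^2+\|z(t)\|\,\|\dot z(t)-Az(t)\|$. Thus
\eqref{free} implies \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For $x_0\in\DA$, apply Proposition~\ref{prop} to $z(t)=T(t)x_0$. Then
$\dot z-Az=0$, and \eqref{key} is \eqref{obs} with $\delta=1/K$.
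\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec:proof2}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $x\in\DA$ and $\sigma=-\re s>0$. Apply Proposition~\ref{prop} to
$z(t)=e^{st}x$, for which $\dot z-Az=e^{st}(sI-A)x$. Since
$\int_0^\tau e^{-2\sigma t}\,dt\le1/(2\sigma)$, multiplying \eqref{key}
by $2\sigma^2$ gives
\begin{align*}
2\sigma^2\|x\|^2
&\le K\sigma|Cx|^2+K\sigma\|x\|\,\|(sI-A)x\|\\
&\le K\sigma|Cx|^2+\sigma^2\|x\|^2+\tfrac14K^2\|(sI-A)x\|^2 .
\end{align*}
Subtracting $\sigma^2\|x\|^2$ yields \eqref{HT} with
$m=\min\{1/K,\,4/K^2\}$. Approximate observability follows from
Theorem~\ref{thm1}.
\end{proof}

\section{Conclusions and remarks}

For well-posed systems \eqref{phs} with $\cH$ of class $C^1$ and $\cW$
invertible, exact observability in finite time and the Hautus test are
two consequences of the single inequality \eqref{key}, and both hold for
every $G_0$. In particular, the question raised in
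\cite[Section~VI]{JZ} has the positive answer expected there.

The proof shows where each hypothesis is used. Differentiability of $\cH$
and invertibility of $P_1$ provide the balance law in space.
Invertibility of $\cW$ converts boundary values into the output. The
semigroup serves only to supply the solutions $T(t)x_0$, so \eqref{key}
and \eqref{HT} remain true when $A$ is not a generator. We have made no
attempt to optimize the observation time $\tau$ or the constant $K$.

\end{document}
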